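# Ordering Things is Hard: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Schapire and Singer proved that it is NP-complete to find a total order with a prescribed level of agreement with a weighted set of ranking experts, even if the experts use only three values. One of the values may stand for "unranked." We give a short proof of this theorem at full strength. The proof starts from INDEPENDENT-SET and assumes no hardness result about orderings. Its single construction has one expert for each entry of an adjacency matrix, and works whether or not the experts may abstain. The only combinatorial fact needed is that two adjacent vertices cannot each be ranked above all of their neighbors.

## 1. Introduction

A system that consults several rankings must eventually commit to one. A metasearch engine, for instance, receives conflicting lists of web pages and has to display a single list. Cohen, Schapire and Singer (1999) proposed to learn a weight for each source, or *expert*, and then to look for the total order that best matches the weighted pairwise preferences. Their main complexity result (their Theorem 3) says that this second step is NP-complete as soon as the experts have three values at their disposal. They also showed that it is easy with two values.

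The original proof, like the alternatives known to us, begins with an ordering problem that has already been proved hard, and encodes that problem with experts. The reason why ordering is hard therefore lies in a cited result. In addition, the encoding is usually done twice: once for three ordered values, and once for two ordered values and an abstention.

Here we show that one small construction does all of this work. Sec. 2 fixes notation, and Sec. 3 contains the proof, an example and a refinement. We postpone to Sec. 4 the comparison with earlier arguments, including those of Karp (1972) and Ailon (2010), from which we borrow ideas.

## 2. Preliminaries

We use the definitions of Cohen et al. (1999). Let $X$ be a finite set of *instances*. Let $S$ be a set of real numbers, possibly together with a symbol $\perp$ that is incomparable to all of them. If present, $\perp$ counts toward $|S|$. An expert is an *ordering function* $f:X\to S$, and its preferences are

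$$R_f(x,y)=\begin{cases}1&\text{if } f(x)>f(y)\\ 0&\text{if } f(x)<f(y)\\ \tfrac12&\text{otherwise.}\end{cases}$$

Experts $f_1,\dots,f_N$ with weights $w_1,\dots,w_N$ define the *preference function*

$$\mathrm{PREF}(x,y)=\sum_{i=1}^N w_iR_{f_i}(x,y). \tag{1}$$

For a total order $\rho$ of $X$, we say that $x$ is *above* $y$ if $\rho(x)>\rho(y)$. The *agreement* of $\rho$ is

$$\mathrm{AGREE}(\rho,\mathrm{PREF})=\sum_{x,y:\ \rho(x)>\rho(y)}\mathrm{PREF}(x,y).$$

The *margin* $M(x,y)=\mathrm{PREF}(x,y)-\mathrm{PREF}(y,x)$ is the agreement gained on the pair $\{x,y\}$ by placing $x$ above $y$ rather than below it.

In a simple undirected graph, we write $u\sim v$ when $u$ and $v$ are adjacent. We write $[P]$ for $1$ if the statement $P$ is true, and for $0$ otherwise.

The proof of the theorem uses one outside fact, the NP-completeness of INDEPENDENT-SET: given a graph and an integer $k$, decide whether there are $k$ pairwise nonadjacent vertices. This is Karp's (1972) CLIQUE problem in the complementary graph.

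## 3. Encoding a Graph with Ranking Experts

### 3.1 Three Values Make Ordering Hard

We give each vertex $v$ a copy $v'$ that acts as a threshold. An order will earn one point if $v$ is above this threshold, and lose one point for each neighbor of $v$ that is above it.

**Theorem 1 (Cohen, Schapire and Singer)** *For every $S$ with $|S|\ge3$, this problem is NP-complete:*

Input: *A finite set $X$; functions $f_1,\dots,f_N:X\to S$; nonnegative rational weights $w_1,\dots,w_N$ with sum $1$, defining* PREF *by Eq. (1); and a rational number $\kappa$.*

Question: *Is $\mathrm{AGREE}(\rho,\mathrm{PREF})\ge\kappa$ for some total order $\rho$ of $X$?*

**Proof:** The agreement of a given order can be computed in polynomial time, so the problem is in NP.

For hardness, choose three elements of $S$. Rename the two largest real ones $1$ and $0$, with $1>0$, and call the third $*$. Since $*$ is either smaller than both or equal to $\perp$, *the values $0$ and $1$ compare with $*$ in the same way.*

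Let $G=(V,E)$ and $k$ be an input to INDEPENDENT-SET, with $n=|V|\ge1$. Let $X=V\cup V'$, where $V'=\{v':v\in V\}$ is a disjoint copy of $V$. For each $(u,v)\in V\times V$, take an expert $f_{uv}$ of weight $1/n^2$, with

$$f_{uv}(u)=[u=v],\qquad f_{uv}(v')=[u\sim v],\qquad f_{uv}=*\ \text{ elsewhere}. \tag{2}$$

We say that $f_{uv}$ *names* $u$ and $v'$. Fix any total order $\rho_0$ that puts all of $V'$ above all of $V$, and let $\kappa=\mathrm{AGREE}(\rho_0,\mathrm{PREF})+k/n^2$. All of this takes polynomial time.

Consider the margin between distinct instances $x$ and $y$. An expert that names neither contributes nothing. An expert that names $x$ but not $y$ cancels one that names $y$ but not $x$, by the choice of $*$. These two kinds are equally numerous, because every instance is named by exactly $n$ experts. So only an expert that names both $x$ and $y$ matters. Hence $M$ vanishes within $V$ and within $V'$, and

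$$M(u,v')=\frac{[u=v]-[u\sim v]}{n^2}.$$

Comparing an arbitrary total order $\rho$ with $\rho_0$ pair by pair, we obtain

$$\mathrm{AGREE}(\rho,\mathrm{PREF})-\mathrm{AGREE}(\rho_0,\mathrm{PREF})=\sum_{u,v\in V:\ \rho(u)>\rho(v')}M(u,v')=\frac1{n^2}\sum_{v\in V}g(v), \tag{3}$$

where

$$g(v)=[\,v\text{ is above }v'\,]-\#\{\text{neighbors of }v\text{ above }v'\}.$$

Thus $\rho$ reaches $\kappa$ if and only if $\sum_v g(v)\ge k$.

Suppose that $\rho$ reaches $\kappa$. Each $g(v)$ is an integer no larger than $1$, so at least $k$ vertices have $g(v)=1$. Such a vertex $v$ is above $v'$, which is above every neighbor of $v$. Two adjacent vertices cannot each be above the other, so these vertices form an independent set.

Conversely, let $I$ be an independent set of size $k$. Arrange $X$ from top to bottom in the four blocks

$$(V\setminus I)',\qquad I,\qquad I',\qquad V\setminus I,$$

ordering each block arbitrarily. Then $g(v)=1$ for $v\in I$ and $g(v)=0$ for $v\notin I$, so this order reaches $\kappa$. $\square$

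As an example, let $G$ be a single edge $\{a,b\}$. Table 1 lists the four experts. Under either reading of $*$, PREF equals $5/8$ on each arc of the cycle $a\to a'\to b\to b'\to a$, and equals $1/2$ on the pairs $\{a,b\}$ and $\{a',b'\}$. The order $\rho_0$ follows two arcs of the cycle and has agreement $3$. The independent set $\{a\}$ gives the order $b'>a>a'>b$, which follows three arcs and has the optimal agreement $3+1/4$.

| | $a$ | $b$ | $a'$ | $b'$ |
|---|---|---|---|---|
| $f_{aa}$ | $1$ | $*$ | $0$ | $*$ |
| $f_{ab}$ | $0$ | $*$ | $*$ | $1$ |
| $f_{ba}$ | $*$ | $0$ | $1$ | $*$ |
| $f_{bb}$ | $*$ | $1$ | $*$ | $0$ |

Table 1: The experts for a graph with one edge. Each has weight $1/4$.

### 3.2 Using Fewer Experts

The cancellation above requires only that all instances be named equally often. For a regular graph, we can therefore discard the experts that tie their two instances.

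**Corollary 2** *For every $S$ with $|S|\ge3$, the problem of Theorem 1 remains NP-complete when the weights are equal, each expert takes the values $1$ and $0$ once each and $*$ elsewhere, and each instance is named by exactly four experts.*

**Proof:** INDEPENDENT-SET is NP-complete on graphs in which every vertex has degree three (see Mohar, 2001). Given such a graph, keep only the $4n$ experts $f_{uv}$ with $u=v$ or $u\sim v$, and give each the weight $1/(4n)$. They have the required form, and every instance is named four times. The proof of Theorem 1 now applies with the denominator $n^2$ replaced by $4n$. $\square$

## 4. Related Work

Cohen et al. (1999) reduce from CYCLIC-ORDERING, whose hardness is the subject of a separate paper by Galil and Megiddo (1977). They encode each cyclic triple with three experts when $S=\{0,1,\perp\}$, and with six when $S=\{0,1,2\}$.

The simplest earlier route known to us is the standard one for Kemeny's voting rule (Bartholdi, Tovey, & Trick, 1989). It reduces from FEEDBACK-ARC-SET and represents each arc by two votes that cancel on all other pairs (McGarvey, 1953). Zwicker (2018) carries out this encoding with three-level votes. When $\perp$ is one of the three values, a different encoding is used, with one expert per arc.

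That route is short once the hardness of FEEDBACK-ARC-SET is granted. Written out from Karp's (1972) reduction from VERTEX-COVER, it has five steps:

1. Split each vertex into two.
2. Show that the arcs corresponding to a vertex cover meet every directed cycle.
3. Convert an arbitrary feedback arc set into a vertex cover that is no larger.
4. Pass between feedback arc sets and total orders by topological sorting.
5. Encode the arcs by experts, once for each kind of $S$.

We keep Karp's vertex splitting, and our positive margins form exactly his directed graph. Steps 2–4 are replaced by the last two paragraphs of our proof, which read an independent set directly from any order. Cycles, arc exchanges and topological sorting do not appear. Step 5 is done once, in Eq. (2). The fact that the vertices preceding all their neighbors are independent is familiar from the random-permutation proof of the Caro–Wei bound (Alon & Spencer, 1992).

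The closest encoding is due to Ailon (2010), who proved that aggregating top-2 lists is NP-hard. A top-2 list ranks two instances and ties the rest for last place. The idea of using such lists, and letting the comparisons with unnamed instances cancel, should be credited to that work. Ailon's reduction starts from the feedback arc set problem on tournaments, whose hardness was long open (Alon, 2006; Conitzer, 2006). We obtain the same balance without tournaments, by indexing the experts by $V\times V$ and allowing an expert to tie its two instances. When $*$ is a real number, Corollary 2 recovers Ailon's result, with each instance appearing in only four lists.

| Argument | Problem assumed hard | Encodings by experts |
|---|---|---|
| Cohen et al. | CYCLIC-ORDERING | two |
| Standard route | FEEDBACK-ARC-SET | two |
| Ailon | FEEDBACK-ARC-SET on tournaments | one, stated for ordered values |
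| Sec. 3.1 | INDEPENDENT-SET | one, for every $S$ |

Table 2: Routes to Theorem 1. The first three begin with an ordering problem.

More recently, Peters (2026) and Madarasi (2026) showed that Kemeny aggregation is NP-hard for three voters. Those results bound the number of experts and let the number of values grow, whereas Theorem 1 bounds the number of values.

## 5. Conclusions

We have proved the hardness theorem of Cohen, Schapire and Singer for every $S$ with at least three elements, using equal weights and one direct reduction from INDEPENDENT-SET. The proof rests on two observations. When all instances are named equally often, it does not matter whether the unnamed ones are ranked last or left unranked. When each vertex is rewarded for passing a threshold that none of its neighbors pass, the best order selects a largest independent set.
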